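# Exact efficiency conditions for fixed-point tuning of truncated realized variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boniece, Figueroa-López and Han select the threshold of the truncated realized variation by a fixed-point iteration, either globally or over local windows. They give sufficient conditions for efficiency under stable-like jumps. We expand the error of both estimators into a mixed normal term, a jump bias and a loss from discarded Brownian increments. The expansion allows càdlàg volatility, an arbitrary driving Lévy process and additional jumps of finite variation. It enlarges the admissible range of threshold rates at both ends and shows that the new endpoints are sharp. For local thresholds we obtain necessary and sufficient conditions for efficiency, the limit law in the critical window, and an exact criterion on the Lévy tail. Finite variation of the jumps is neither necessary nor sufficient.

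**Keywords:** High-frequency data; integrated volatility; random thresholds; semimartingales

## 1. Introduction

The integrated volatility $C=\int_0^1\sigma_t^2dt$ of a semimartingale $X$ measures the variability of its continuous part. To estimate it from the increments $\Delta_iX=X_{ih}-X_{(i-1)h}$, where $h=1/n$, one must first remove the jumps. The truncated realized variation (TRV) of Mancini (2001) does so by discarding large increments:
$$\mathrm{TRV}_n(\varepsilon)=\sum_{i=1}^n(\Delta_iX)^2\mathbf 1_{\{|\Delta_iX|\le\varepsilon\}}.$$

Deterministic thresholds have been studied in detail. Mancini (2009) proved consistency when $h\log n\ll\varepsilon^2\ll1$. Central limit theorems under infinite jump activity are due to Jacod (2008) and Cont and Mancini (2011). Stable-like jumps of index $\alpha$ leave a bias of order $\varepsilon^{2-\alpha}$ (Mancini, 2011; Amorino and Gloter, 2020). For Lévy processes, Figueroa-López and Mancini (2019) and Figueroa-López, Gong and Han (2022) expanded the mean of TRV. They identified both this bias and a negative Gaussian-tail term, and deduced that the mean square error is minimized by a threshold proportional to $\sigma\sqrt{h\log n}$.

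Since such a threshold involves the unknown volatility, it is natural to compute it iteratively, as in Corsi, Pirino and Renò (2010), Figueroa-López and Nisen (2013), and Figueroa-López, Li and Nisen (2020). Inatsugu and Yoshida (2021) analyze a different data-dependent filter, based on ranks, under finite jump activity.

The closest work to ours is Boniece, Figueroa-López and Han (2023), cited below as BFH. They take the squared threshold to be a deterministic rate $r_n$ times the current variance estimate and iterate to a fixed point. This gives a uniform estimator $\widehat C_n$ and a local estimator $\widehat C_n^*$, which uses windows of $k_n$ increments. Their main results, Theorems 3.2 and 3.5, give sufficient conditions for consistency and efficiency under stable-like jumps.

In this work we determine the exact conditions. The table compares the results in the model of BFH, writing $c=\lim r_n/(h\log n)$, $k_n=n^{a+o(1)}$ and $\bar\sigma=\sup_{0\le t<1}\sigma_t$.

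| | BFH | This paper |
|---|---|---|
| Consistency of $\widehat C_n$ | $h\log n\ll r_n\ll(h\log n)^{\alpha/2}$ | $h\ll r_n\ll1$ |
| Efficiency ($\alpha<1$), upper limit | $r_n\ll h^{(1+\alpha)/2}(\log n)^{\alpha/2}$ | $r_n\ll h^{1/(2-\alpha)}$, sharp |
| Lower limit for $\widehat C_n$ | $c=\infty$ | $c>\bar\sigma^2/C$, sharp |
| Lower limit for $\widehat C_n^*$ | $c>2$ | $c>\max(1,4a-2)$, sharp |
| Error for large $\alpha$ | $\gg n^{-1/2}$ if $\alpha>1$ | order and constant if $\alpha\ge1$ |

The exponent $1/(2-\alpha)$ agrees with the one known for deterministic thresholds. The local results require $r_n/h$ to stay below $k_n$. This restriction is absent from BFH, and Remark 3.4 shows that it cannot be dropped.

We also remove the stable-like assumption. For an arbitrary infinite Lévy measure $\nu$, the local estimator with $r_n=2h\log n$ and $k_n\sim\sqrt n$ is efficient if and only if
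$$x\sqrt{\log(1/x)}\;\nu(|z|>x)\longrightarrow0\qquad(x\downarrow0).\tag{1}$$
We know of no earlier criterion of this kind, even for deterministic thresholds.

The argument of BFH shows that no increment free of large jumps is discarded. That property fails below $c=2$, although efficiency can tolerate almost $\sqrt n$ wrong deletions. We use instead a pathwise inequality that separates the two biases for all thresholds of a given order simultaneously. We do not debias the estimators. For debiasing when $\alpha>1$, see Jacod and Todorov (2014) and Boniece, Figueroa-López and Han (2024).

Section 2 describes the model and the estimators, and Section 3 states the results. Appendix A contains their proofs and Appendix B the auxiliary lemmas.

## 2. Framework and setting

We normalize the time horizon to one and put $t_i=ih$ and $I_i=(t_{i-1},t_i]$. On a filtered probability space satisfying the usual conditions, let
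$$dX_t=b_t\,dt+\sigma_t\,dW_t+\int_E\delta(t,z)\,\widetilde\mu(dt,dz)+dJ_t.$$
Here $W$ is a Brownian motion and $\mu$ is a Poisson random measure with intensity $dt\,\nu(dz)$, both relative to the filtration. The compensated measure is $\widetilde\mu$.

**Assumption 2.1.** There are stopping times $\tau_m\uparrow\infty$ and constants $K_m$ for which the following hold.

(i) The process $b$ is progressive and $\delta$ is predictable. The process $\sigma$ is adapted and càdlàg, with $\inf_{[0,1]}\sigma>0$. The process $J$ is an adapted càdlàg step process with finitely many jumps.

(ii) There is a measurable $g:E\to(0,1]$ with $\int g^2d\nu<\infty=\nu(E)$ such that $|b_t|\le K_m$ and $|\delta(t,z)|\le K_mg(z)$ for $t\le\tau_m$.

(iii) We have $\delta(t,z)=\gamma_{t-}g_0(z)+\delta'(t,z)$, where $|g_0|\le g$ and $\gamma$ is adapted and càdlàg. For $t\le\tau_m$, $|\gamma_t|+\int|\delta'(t,z)|\nu(dz)\le K_m$. Also $\mathbb E[(\gamma_{t+s}-\gamma_t)^2\mathbf 1_{\{t+s<\tau_m\}}]\le K_ms$.

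The activity of the small jumps is measured by
$$V(\varepsilon)=\int_E(g^2\wedge\varepsilon^2)\,d\nu.$$
As $\varepsilon\downarrow0$, we have $\varepsilon^2\ll V(\varepsilon)\ll1$.

We call the jumps *Lévy-driven* if $E=[-1,1]\setminus\{0\}$, $g(z)=|z|$, $\delta(t,z)=\gamma_{t-}z$ and $\mathbb P(\int_0^1\gamma_t^2dt>0)>0$. We call them *stable-like* if in addition $x^\alpha\nu(|z|>x)\to K_0\in(0,\infty)$ as $x\downarrow0$, for some $\alpha\in(0,2)$. In that case $V(\varepsilon)\asymp\varepsilon^{2-\alpha}$ and
$$U(\varepsilon):=\int_{|z|\le\varepsilon}z^2\nu(dz)\sim\kappa\varepsilon^{2-\alpha},\qquad\kappa=\frac{\alpha K_0}{2-\alpha}.$$
The model of BFH satisfies Assumption 2.1 once the large Lévy jumps are moved into $J$. It is stable-like unless $\gamma$ vanishes.

Fix a deterministic rate $r_n>0$ and put $\lambda_n=r_n/h$. The two estimators of BFH are as follows.

1. Starting from $\widehat C_{n,0}$, iterate $\widehat C_{n,j+1}=\mathrm{TRV}_n\big((r_n\widehat C_{n,j})^{1/2}\big)$. The limit is $\widehat C_n$.
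2. For an even integer $k_n$, let $\mathcal W_i=\{i-k_n/2+1,\dots,i+k_n/2\}\cap\{1,\dots,n\}$ and
$$\widehat\sigma_n^2(i;B)=\frac1{hk_n}\sum_{\ell\in\mathcal W_i}(\Delta_\ell X)^2\mathbf 1_{\{|\Delta_\ell X|\le B\}}.$$
Starting from $\widehat c_{n,0}(i)$, iterate $\widehat c_{n,j+1}(i)=\widehat\sigma_n^2\big(i;(r_n\widehat c_{n,j}(i))^{1/2}\big)$, with limit $\widehat c_n(i)$. Set
$$B_i^*=(r_n\widehat c_n(i))^{1/2},\qquad\widehat C_n^*=\sum_{i=1}^n(\Delta_iX)^2\mathbf 1_{\{|\Delta_iX|\le B_i^*\}}.$$

As BFH observe, the iterations terminate, because each map is nondecreasing and has finite range. Of the nonnegative initial values we require only
$$1/\widehat C_{n,0}=O_P(1),\qquad\text{respectively}\qquad\max_i1/\widehat c_{n,0}(i)=O_P(1).\tag{2}$$
Any positive constant qualifies. Lemma B.6 shows that the initial estimators of BFH do too.

Put $\xi_i=\int_{I_i}\sigma_tdW_t$ and $Z_n=\sqrt n(\sum_i\xi_i^2-C)$. Then $Z_n$ converges stably in law to $\mathcal N(0,2\int_0^1\sigma_t^4dt)$ (Jacod and Protter, 2012, Theorem 5.4.2). We call an estimator $\widehat C$ *efficient* if $\sqrt n(\widehat C-C)$ has this stable limit. We write $x_n\ll y_n$ for $x_n=o(y_n)$, and $x_n\asymp y_n$ when the ratio is bounded above and away from zero.

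## 3. Main results

Assumption 2.1 and condition (2) are in force throughout. We call $r_n$ *regular* if $\limsup r_n/r_{\lceil n/2\rceil}<2^{-1/2}$. This covers every rate $h^p(\log n)^q$ with $p>1/2$.

### 3.1. Uniform thresholding

**Theorem 3.1.** Suppose $h\ll r_n\ll1$.

(i) $\widehat C_n\to C$ in probability.

(ii) If $\lambda_n/\log n\to c\in[0,\infty]$, then
$$\widehat C_n-C=\frac{Z_n}{\sqrt n}+A_n-n^{-\rho+o_P(1)}+o_P(n^{-1/2}),\qquad\rho=\frac{c\,C}{2\bar\sigma^2}.\tag{3}$$
Here $A_n=O_P(V(\sqrt{r_n}))$, and the third term is zero if $c=\infty$. For stable-like jumps,
$$r_n^{\alpha/2-1}A_n\overset P\longrightarrow\kappa\,C^{1-\alpha/2}\int_0^1|\gamma_t|^\alpha dt.$$

(iii) Suppose $\liminf\lambda_n/\log n>\bar\sigma^2/C$ almost surely. Then $\widehat C_n$ is efficient if
$$V(\sqrt{r_n})\ll n^{-1/2}.\tag{4}$$
Condition (4) is also necessary if the jumps are stable-like, or if they are Lévy-driven and $r_n$ is regular.

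**Remark 3.2.** For stable-like jumps, (4) reads $r_n\ll h^{1/(2-\alpha)}$. The lower limit in (iii) is sharp as well. Under (4), expansion (3) gives $\sqrt n(\widehat C_n-C)\to-\infty$ in probability on the event $\{c<\bar\sigma^2/C\}$. Proposition 3.1 of BFH exhibits such a failure for an infeasible threshold and a particular volatility path.

### 3.2. Time-varying thresholds

Local thresholds remove the dependence on $\bar\sigma^2/C$. However, near the endpoints half of the window is empty, and a volatility jump can have a similar effect. For long windows this determines the critical constant.

**Theorem 3.3.** Suppose that
$$\lambda_n\to\infty,\qquad\log n\ll k_n\ll n,\qquad\limsup\lambda_n/k_n<1.\tag{5}$$

(i) $\widehat C_n^*\to C$ in probability.

(ii) If $\lambda_n/\log n\to c\in[0,\infty]$ and $\log k_n/\log n\to a$, then
$$\widehat C_n^*-C=\frac{Z_n}{\sqrt n}+A_n^*-n^{-\rho^*+o_P(1)}+o_P(n^{-1/2}),\qquad\rho^*=\min\Big(\frac c2,\ 1-a+\frac c4\Big).\tag{6}$$
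Here $A_n^*=O_P(V(\sqrt{r_n}))$, and the third term is zero if $c=\infty$. For stable-like jumps,
$$r_n^{\alpha/2-1}A_n^*\ge\kappa\int_0^1|\gamma_t|^\alpha\sigma_t^{2-\alpha}dt+o_P(1),$$
with equality if $\lambda_n\ll k_n$.

(iii) Let $a=\limsup\log k_n/\log n$ and suppose $\liminf\lambda_n/\log n>\max(1,4a-2)$. Then $\widehat C_n^*$ is efficient if (4) holds. Condition (4) is also necessary if the jumps are stable-like, or if they are Lévy-driven and $r_n$ is regular.

**Remark 3.4.** The bound $1$ in (5) cannot be raised. Suppose $\lambda_n\ge k_n$, and start from the local realized variance $\widehat c_{n,0}(i)=\widehat\sigma_n^2(i;\infty)$. For $\ell\in\mathcal W_i$,
$$(\Delta_\ell X)^2\le hk_n\widehat c_{n,0}(i)\le r_n\widehat c_{n,0}(i).$$
Nothing is ever discarded, so $\widehat C_n^*=\sum_i(\Delta_iX)^2$, which is inconsistent when $X$ jumps. The choice $\alpha=1/2$, $r_n=h^{4/5}$, $k_n\sim n^{1/10}$ is of this kind and meets the hypotheses of Theorem 3.5 of BFH. That theorem therefore needs an additional restriction. Our proofs do not rely on it.

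**Remark 3.5.** The simulations of BFH use $r_n=2h(\log n-\log\log n)$ with $k_n=n^{0.5}$ or $n^{0.6}$. This rate lies outside their theorem. Part (iii) shows that it is efficient for every $\alpha<1$.

For $\alpha\in[1,2)$ and $a\le3/4$, the leading error in (6) changes from negative to positive at $c=2-\alpha$, on the event that $\gamma$ does not vanish. This is the constant in the mean-square optimal threshold for Lévy processes (Figueroa-López and Mancini, 2019; Figueroa-López, Gong and Han, 2022).

The next statement identifies the Lévy measures that the method can handle.

**Corollary 3.6.** Let the jumps be Lévy-driven, $\log n\ll k_n\le n^{3/4}$, and $r_n\sim ch\log n$ with $c>1$. Then $\widehat C_n^*$ is efficient if and only if (1) holds. If (1) fails, no rate with $\liminf\lambda_n/\log n>1$ makes $\widehat C_n^*$ efficient.

A tail $\nu(|z|>x)\sim1/(x\log(1/x))$ has infinite variation and satisfies (1). The measure with mass $j^{-2}e^{j^5}$ at $e^{-j^5}$, $j\ge1$, has finite variation and violates (1).

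Mild continuity of $\sigma$ allows us to resolve the critical case. Condition (7) below holds for Hölder paths of any order, and so covers rough volatility.

**Theorem 3.7.** Assume (5), that $n^{a_0}\le k_n\le n^{1-a_0}$ for some $a_0>0$, and that $V(\varepsilon)=O(\varepsilon^{2-\alpha})$ for some $\alpha<1$. Assume also that, almost surely,
$$\sup_{|t-t'|\le s}|\sigma_t-\sigma_{t'}|=o\big(1/\log(1/s)\big)\qquad(s\downarrow0).\tag{7}$$

(i) If $\lambda_n\asymp\log n$, then
$$\widehat C_n^*-C=\frac{Z_n}{\sqrt n}-(1+o_P(1))\left[\sqrt{\frac{2\lambda_n}\pi}\,e^{-\lambda_n/2}\,C+\frac{2hk_n}{\sqrt{\pi\lambda_n}}\,e^{-\lambda_n/4}(\sigma_0^2+\sigma_1^2)\right]+o_P(n^{-1/2}).$$

(ii) If the jumps are stable-like with index $\alpha$, then $\widehat C_n^*$ is efficient if and only if
$$n\lambda_ne^{-\lambda_n}\to0,\qquad\frac{k_n^2}{n\lambda_n}e^{-\lambda_n/2}\to0,\qquad nr_n^{2-\alpha}\to0.\tag{8}$$

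For example, if $k_n\le n^{3/4}$ and $\lambda_n=\log n+\log\log n+x+o(1)$, part (i) gives the stable convergence
$$\sqrt n(\widehat C_n^*-C)\longrightarrow\mathcal N\Big(-\sqrt{2/\pi}\,e^{-x/2}C,\ 2\int_0^1\sigma_t^4dt\Big).$$

## Appendix A: Proofs

We write $\lambda=\lambda_n$, $k=k_n$, $u=\sqrt{r_n}$, $v=V(u)$ and $\mathbb E_{i}=\mathbb E(\,\cdot\mid\mathcal F_{t_i})$. Throughout, $\lambda\to\infty$ and $u\to0$, so $u^2\ll v\ll1$. The constant $K$ may vary between occurrences, and "w.h.p." means with probability tending to one. All propositions and lemmas also hold along subsequences.

The propositions and lemmas are unaffected by localization. In their proofs we therefore set $b$, $\delta$ and $\gamma$ to zero after $\tau_m$, and clip $\sigma$ to $[1/m,m]$. Then the bounds in Assumption 2.1 hold with a single constant $K$, and
$$K^{-1}\le\sigma\le K,\qquad\sum_i\mathbb E\int_{I_i}(\gamma_t-\gamma_{t_{i-1}})^2dt\le Kh.\tag{9}$$
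The exponential inequality for continuous martingales shows that $\xi_i/\sqrt h$ has uniformly sub-Gaussian conditional tails. In particular, $\max_i\xi_i^2\le Kh\log n$ w.h.p.

Let $Y=X-X_0-\int\sigma\,dW-J$ and $\zeta_i=\Delta_iY$. As in BFH, we split the jumps at a level $y\in(0,1]$:
$$M_t(y)=\int_0^t\!\!\int_{g\le y}\delta\,d\widetilde\mu,\qquad N_t(y)=\mu([0,t]\times\{g>y\}),\qquad b_t(y)=b_t-\int_{g>y}\delta(t,z)\nu(dz).$$
Put
$$\chi_i=\Delta_iM(u)+\int_{I_i}b_t(u)\,dt,\qquad D_i=\chi_i^2+u^2\Delta_iN(u).$$
If $\Delta_iN(u)=0$ then $\zeta_i=\chi_i$. Hence $\zeta_i^2\wedge u^2\le D_i$ always.

For a vector $\mathbf B=(B_1,\dots,B_n)$ of thresholds, define
$$\mathrm{TRV}(\mathbf B)=\sum_i(\Delta_iX)^2\mathbf 1_{\{|\Delta_iX|\le B_i\}},\qquad Q(\mathbf B)=\sum_i\zeta_i^2\mathbf 1_{\{|\zeta_i|\le B_i\}},\qquad G(\mathbf B)=\sum_i\xi_i^2\mathbf 1_{\{|\xi_i|>B_i\}}.$$
The vector may depend on the whole path. We say that it is *of order $u$* if $\max_i(B_i/u+u/B_i)=O_P(1)$. It has the *uniform profile* if $\max_i|B_i^2/u^2-C|=o_P(1)$. It has the *local profile* if $\max_i|B_i^2/u^2-s_i|=o_P(1)$, where
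$$s_i=\frac1{hk}\sum_{\ell\in\mathcal W_i}\int_{I_\ell}\sigma_t^2dt\ \ge\ \tfrac12\inf\sigma^2.$$

The first proposition separates the two biases.

**Proposition A.1.** Let $\mathbf B$ be of order $u$, and put $\epsilon=\lambda^{-2}$ and $\eta=\lambda^{-1/4}$. Define
$$T^\pm(\mathbf B)=\sum_i\xi_i^2+Q((1\pm\eta)\mathbf B)-(1\pm\epsilon)^{-2}G((1\pm\epsilon)\mathbf B).$$
Then
$$T^-(\mathbf B)-o_P(\sqrt h+v)\le\mathrm{TRV}(\mathbf B)\le T^+(\mathbf B)+o_P(\sqrt h+v).$$

*Proof.* Outside an event of arbitrarily small probability, $u/K\le B_i\le Ku$ for all $i$. Take $n$ so large that $\epsilon,\eta<1/2$. Replacing $\Delta_iX$ by $\xi_i+\zeta_i$ affects only the intervals where $J$ jumps. It changes $\mathrm{TRV}(\mathbf B)$ by $O_P(u^2)=o_P(v)$.

Fix $i$ and drop it from the notation. Put $\widetilde\zeta=\zeta\mathbf 1_{\{|\zeta|\le B/2\}}$, $f=(\xi+\zeta)^2\mathbf 1_{\{|\xi+\zeta|\le B\}}$, and
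$$f^\pm=\xi^2+\zeta^2\mathbf 1_{\{|\zeta|\le(1\pm\eta)B\}}-(1\pm\epsilon)^{-2}\xi^2\mathbf 1_{\{|\xi|>(1\pm\epsilon)B\}}+2\xi\widetilde\zeta.$$
We claim that
$$f^--R\le f\le f^++R,\qquad R=K\lambda^{-1/2}(1+|\xi|/\sqrt h)^{18}D.\tag{10}$$

*Case 1: $|\zeta|\le\epsilon B$.* If $|\xi+\zeta|>B$, then $|\xi|\ge(1-\epsilon)|\xi+\zeta|>(1-\epsilon)B$. If $|\xi|>(1+\epsilon)B$, then $|\xi+\zeta|>B$ and $|\xi|\le(1+\epsilon)|\xi+\zeta|$. Since $f=(\xi+\zeta)^2-(\xi+\zeta)^2\mathbf 1_{\{|\xi+\zeta|>B\}}$, we get $f^-\le f\le f^+$.

*Case 2: $|\xi|\le\eta B$.* The third term of $f^\pm$ vanishes. If $|\zeta|\le B/2$, then $f=f^\pm$. Otherwise $D\ge u^2/K$, and
$$\mathbf 1_{\{|\zeta|\le(1-\eta)B\}}\le\mathbf 1_{\{|\xi+\zeta|\le B\}}\le\mathbf 1_{\{|\zeta|\le(1+\eta)B\}}.$$
This handles the terms in $\zeta^2$. The remaining terms are bounded by $K|\xi|u\le K|\xi|D/u\le R$.

*Case 3: $|\zeta|>\epsilon B$ and $|\xi|>\eta B$.* Here $D\ge\epsilon^2u^2/K$, and $\omega:=|\xi|/(\eta u)=\lambda^{-1/4}|\xi|/\sqrt h$ is at least $1/K$. Therefore
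$$|f|+|f^\pm|\le K(u^2+\xi^2)\le Ku^2\omega^{18}\le K\lambda^4\omega^{18}D\le R.$$
This proves (10).

Next, $|\widetilde\zeta-\chi|\le KD/u$. Indeed, if $\Delta N(u)=0$, the left side equals $|\chi|\mathbf 1_{\{|\chi|>B/2\}}\le K\chi^2/u$. Otherwise it is at most $Ku+|\chi|\le K(u^2+\chi^2)/u$. So $2\xi\widetilde\zeta$ may be replaced by $2\xi\chi$ in (10).

Now sum over $i$. Lemma B.1 gives $\sum_i\mathbb ER_i\le Kv/\sqrt\lambda$, and Lemma B.3 gives $\sum_i\xi_i\chi_i=o_P(\sqrt h)$. ∎

The local fixed points may be inflated in windows where jumps cluster. The second proposition shows that this has a negligible effect on the estimator.

**Proposition A.2.** Assume (2) and (5), and put $\theta=\lambda/k$. There are vectors $\underline{\mathbf B}$ and $\overline{\mathbf B}$ such that
$$\mathrm{TRV}(\underline{\mathbf B})\le\widehat C_n^*\le\mathrm{TRV}(\overline{\mathbf B})+o_P(v),\tag{11}$$
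and both $\underline{\mathbf B}$ and $\sqrt{1-\theta}\,\overline{\mathbf B}$ have the local profile.

Under the hypotheses of Theorem 3.7(i), the vectors can be chosen so that $\underline B_i^2/u^2$ and $\overline B_i^2/u^2$ equal $s_i+O_P(\lambda^{-2})$ uniformly in $i$, and (11) holds with $o_P(\sqrt h)$ in place of $o_P(v)$.

*Proof. Step 1: the lower bound.* Choose $H=H_n\to\infty$ with $H\le\lambda^{1/4}$ and
$$d_n:=H^{-8}+H^2\Big(V(\sqrt h)^{1/2}+\sqrt{\log n/k}\Big)\to0.$$
Under the hypotheses of Theorem 3.7(i), take $H=\lambda^{1/4}$, which gives $d_n=O(\lambda^{-2})$.

The function $\psi(x)=\min\{|x|,(2H-|x|)_+\}^2$ satisfies $0\le\psi\le H^2$ and
$$x^2-H^{-8}x^{10}\le\psi(x)\le x^2\mathbf 1_{\{|x|\le2H\}},\qquad|\psi(x+y)-\psi(x)|\le2H^2(|y|\wedge1).$$
Let $S_\ell=\psi((\xi_\ell+\zeta_\ell)/\sqrt h)-h^{-1}\int_{I_\ell}\sigma_t^2dt$. Then $|S_\ell|\le KH^2$, and Lemma B.1 with $y=\sqrt h$ gives $\mathbb E_{\ell-1}S_\ell\ge-Kd_n$. The jumps of $J$ alter a window average of the terms $\psi(\cdot)$ by $O_P(H^2/k)$. By Lemma B.2,
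$$\widehat\sigma_n^2(i;2H\sqrt h)\ge s_i-O_P(d_n)\qquad\text{uniformly in }i.$$

Since $H^2/\lambda\to0$, w.h.p. both $\widehat c_{n,0}(i)$ and $\widehat\sigma_n^2(i;2H\sqrt h)$ exceed $4H^2/\lambda$ for every $i$. By induction, every threshold in the iteration is then at least $2H\sqrt h$. Consequently
$$\widehat c_n(i)\ge s_i-O_P(d_n)\qquad\text{uniformly in }i.\tag{12}$$
Take $\underline B_i=B_i^*\wedge u\sqrt{s_i}$. This step used no upper bound on $r_n$.

*Step 2: the thresholds tend to zero.* The fixed-point equation reads
$$(B_i^*)^2=\theta\sum_{\ell\in\mathcal W_i}(\Delta_\ell X)^2\mathbf 1_{\{|\Delta_\ell X|\le B_i^*\}}.\tag{13}$$
For any semimartingale, $\max_j|\sum_{\ell\le j}(\Delta_\ell X)^2-[X]_{t_j}|=o_P(1)$. Since $[X]$ is càdlàg and $hk\to0$, the sum of $(\Delta_\ell X)^2$ over a window, with its largest term removed, is $o_P(1)$ uniformly over windows. Hence (13) gives $(B_i^*)^2\le\theta((B_i^*)^2+o_P(1))$, and so $\max_iB_i^*=o_P(1)$.

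Thus w.h.p. every nonzero $|\Delta_\ell J|$ exceeds $2\max_iB_i^*$. On this event, with $x_\ell=|\xi_\ell+\zeta_\ell|$,
$$|\Delta_\ell X|\le B_i^*\quad\Longrightarrow\quad|\Delta_\ell X|\le x_\ell.\tag{14}$$

*Step 3: a large retained increment must be masked by other jumps.* Put $\widetilde s_i=(hk)^{-1}\sum_{\ell\in\mathcal W_i}\xi_\ell^2$. By Lemma B.2, $\max_i|\widetilde s_i-s_i|=O_P(\sqrt{\log n/k})$. For a sequence $\beta=\beta_n\to0$ to be chosen, set
$$\overline B_i=\frac{u\sqrt{\widetilde s_i}}{(1-\beta)\sqrt{1-\theta}}.$$
Then $\min_i\overline B_i\ge u/K$ w.h.p.

Suppose $x:=|\Delta_iX|\in(\overline B_i,B_i^*]$. Multiplying (13) by $x^2/(B_i^*)^2$ and using (14), we get
$$(1-\theta)x^2\le\theta\sum_{\ell\in\mathcal W_i\setminus\{i\}}x_\ell^2\wedge x^2.$$
Since $x_\ell\wedge x\le|\xi_\ell|+|\zeta_\ell|\wedge x$, Minkowski's inequality yields
$$\sqrt{1-\theta}\,x\le u\sqrt{\widetilde s_i}+\Big(\theta\sum_{\ell\in\mathcal W_i\setminus\{i\}}\zeta_\ell^2\wedge x^2\Big)^{1/2}.$$
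The first term on the right is less than $(1-\beta)\sqrt{1-\theta}\,x$, and $x\le x_i$ by (14). Therefore, w.h.p.,
$$\widehat C_n^*\le\mathrm{TRV}(\overline{\mathbf B})+K\beta^{-2}\Xi,\qquad\Xi=\theta\sum_i\sum_{\ell\in\mathcal W_i\setminus\{i\}}(\zeta_\ell^2\wedge x_i^2)\mathbf 1_{\{x_i>u/K\}}.$$

*Step 4: the size of $\Xi$.* Fix $y\in(0,1)$. Distinguish the cases $|\zeta_i|\le|\xi_i|$, $|\xi_i|<|\zeta_i|\le y$ and $|\zeta_i|>y$. They show that each summand of the double sum is at most
$$K\Big[(\zeta_\ell^2\wedge u^2)\frac{\xi_i^4}{u^4}+(\zeta_\ell^2\wedge y^2)\frac{\zeta_i^2\wedge u^2}{u^2}+\frac{\zeta_\ell^2\zeta_i^2}{y^2}\Big],$$
with $K$ independent of $y$. The two factors in each product belong to different intervals. Successive conditioning and Lemma B.1 give
$$\mathbb E\,\Xi\le Kn\lambda\Big[\frac{hv}{\lambda^2}+\frac{h^2V(y)v}{u^2}+\frac{h^2}{y^2}\Big]=K\Big[\frac v\lambda+V(y)v+\frac{u^2}{y^2}\Big].$$
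Letting $n\to\infty$ and then $y\to0$ shows that $\mathbb E\,\Xi=o(v)$. Choose $\beta\to0$ so slowly that $\beta^{-2}\mathbb E\,\Xi=o(v)$. This proves (11).

Under the hypotheses of Theorem 3.7(i), take $\beta=\lambda^{-2}$ instead. Then $\beta^{-2}v=o(\sqrt h)$ and $\theta+\sqrt{\log n/k}=O(\lambda^{-2})$, which gives the last assertion. ∎

We will use the following test for inefficiency. Suppose that $x>0$ and $\mathbb P(\Omega_0)>0$, and that along a subsequence
$$\sqrt n(\widehat C-C)-Z_n\ge x\quad\text{w.h.p. on }\Omega_0.\tag{15}$$
Along that subsequence, stable convergence of $Z_n$ gives
$$\limsup\mathbb P(\Omega_0,\ \widehat C\le C)\le\lim\mathbb P(\Omega_0,\ Z_n\le-x)<\mathbb P(\Omega_0)/2.$$
So $\widehat C$ is not efficient. The same conclusion holds if the difference in (15) is at most $-x$.

**Proof of Theorem 3.1.** (i) Let $\Phi_n(x)=\mathrm{TRV}_n(u\sqrt x)$. By Proposition A.1 and Lemmas B.4(ii) and B.5(i), $\Phi_n(x)\to C$ in probability for each fixed $x>0$.

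By (2), constants $0<x_0<x_1$ can be chosen so that, for all large $n$, the event
$$\Big\{\widehat C_{n,0}\ge x_0,\quad\Phi_n(x_0)\ge x_0,\quad\sum_i(\Delta_iX)^2\le x_1\Big\}$$
has probability as close to one as we wish. On this event, monotonicity keeps all iterates with $j\ge1$ in $[x_0,x_1]$. Hence $\Phi_n(x_0)\le\Phi_n(\widehat C_n)=\widehat C_n\le\Phi_n(x_1)$, which proves (i).

(ii) By (i), $\widehat C_n=\mathrm{TRV}(\mathbf B)$, where $B_i=u\,\widehat C_n^{1/2}$ has the uniform profile. By Lemmas B.4(ii) and B.5, both bounds in Proposition A.1 have the form asserted in (3). That form is preserved under random convex combinations, so $\widehat C_n$ has it too.

(iii) Every subsequence has a further one along which $c$ exists, and then $\rho>1/2$ almost surely. Sufficiency follows from (3). For stable-like jumps, necessity follows from (3) and (15).

Now let the jumps be Lévy-driven and $r_n$ regular, and suppose that $\widehat C_n$ is efficient. Proposition A.1 and Lemma B.5 give
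$$\widehat C_n\ge\sum_i\xi_i^2+Q((1-\eta)\mathbf B)-o_P(\sqrt h+v),\qquad\min_i(1-\eta)B_i\ge\tfrac12u\inf\sigma\ \text{ w.h.p.}\tag{16}$$
Choose $x\in(0,1)$ such that
$$\Omega_0=\Big\{\inf\sigma\ge4x,\quad\sup|\gamma|\le1/x,\quad\int_0^1\gamma_t^2dt\ge x\Big\}$$
has positive probability. Apply Lemma B.4(i) to a function with $y^2\mathbf 1_{\{|y|\le x\}}\le\phi(y)\le y^2\mathbf 1_{\{|y|\le2x\}}$. On $\Omega_0$, it gives
$$Q((1-\eta)\mathbf B)\ge xU(x^2u)-o_P(v).$$
By (15), efficiency therefore forces $U(x^2u)=o(\sqrt h+v)$.

Put $y_n=\sqrt n\,V(x^2\sqrt{r_n})$. Since $\sqrt n\,v\le x^{-4}y_n$, we have shown that $\sqrt n\,U(x^2\sqrt{r_n})=o(1+y_n)$. For all $q,\varepsilon>0$ we have $V(q\varepsilon)\le q^2V(\varepsilon)+U(\varepsilon)$. With $m=\lceil n/2\rceil$, this gives
$$y_n\le\sqrt2\,\frac{r_n}{r_m}\,y_m+o(1+y_m).$$
By regularity, $y_n\le q_0y_m+o(1)$ for some $q_0<1$. Hence $(y_n)$ is bounded and $\limsup y_n\le q_0\limsup y_n$. Thus $y_n\to0$, which implies (4). ∎

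**Proof of Theorem 3.3.** Both vectors in (11) are of order $u$. Proposition A.1 and Lemmas B.4(ii) and B.5(i) therefore give (i).

For (ii), the vector $\underline{\mathbf B}$ has the local profile, and so does $\overline{\mathbf B}$ when $\theta\to0$. If $c<\infty$, then $\theta\to0$ because $k\gg\log n$, and Lemma B.5(ii) applies to both vectors. If $c=\infty$, the terms involving $G$ vanish w.h.p. In either case Lemma B.4(ii) gives the assertions about $A_n^*$, and (6) follows as before.

Under the hypothesis of (iii), $\rho^*>1/2$ along every subsequence on which the limits in (ii) exist. Sufficiency, and necessity for stable-like jumps, follow from (6) and (15). Moreover, (16) holds for $\widehat C_n^*$ with $\mathbf B=\underline{\mathbf B}$. The necessity argument for Lévy-driven jumps used only (16), so it applies here. ∎

**Proof of Corollary 3.6.** The rate is regular and $\max(1,4a-2)=1$, so efficiency is equivalent to (4). By monotonicity of $V$, (4) is equivalent to $V(\varepsilon)=o(\varepsilon/\sqrt{\log(1/\varepsilon)})$. This is equivalent to (1), because
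$$\varepsilon^2\nu(|z|>\varepsilon)\le V(\varepsilon)=\int_0^\varepsilon2x\,\nu(|z|>x)\,dx.$$

For the last assertion, choose $1<c'<\liminf\lambda_n/\log n$ and put $r_n'=c'h\log n$. By (12), $\widehat C_n^*\ge\mathrm{TRV}(\mathbf B')$ for a vector $\mathbf B'$ with the local profile at rate $r_n'$. Thus (16) holds at rate $r_n'$. Efficiency then implies (4) for $r_n'$, and hence (1). ∎

**Proof of Theorem 3.7.** (i) Put $q_i=|\mathcal W_i|/k$. By (7) and $hk\le n^{-a_0}$, we have $s_i=q_i\sigma_{t_{i-1}}^2+o_P(1/\lambda)$ uniformly in $i$. Also $v=o(\sqrt h)$. Propositions A.1 and A.2, with Lemmas B.4(ii) and B.5(iii), give
$$\widehat C_n^*=\sum_i\xi_i^2-(1+o_P(1))\,h\sum_i\sigma_{t_{i-1}}^2\Psi(\lambda q_i)+o_P(\sqrt h).$$
Here $\Psi(x)=\mathbb E[w^2\mathbf 1_{\{w^2>x\}}]\sim\sqrt{2x/\pi}\,e^{-x/2}$, with $w$ standard normal.

The indices with $q_i=1$ contribute $(1+o(1))C\Psi(\lambda)$ to the weighted sum. The others have $q_i=1/2+j/k$, with $j=i<k/2$ at the left endpoint and $j=n-i<k/2$ at the right. Since $1\ll\lambda\ll k$,
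$$\sum_{0\le j<k/2}\Psi\Big(\frac\lambda2+\frac{\lambda j}k\Big)\sim\sqrt{\frac\lambda\pi}\,e^{-\lambda/4}\sum_{0\le j<k/2}\sqrt{1+\frac{2j}k}\;e^{-\lambda j/(2k)}\sim\frac{2k}{\sqrt{\pi\lambda}}\,e^{-\lambda/4}.$$
The term $j=0$ is negligible. Continuity of $\sigma$ at $0$ and $1$ completes the proof of (i).

(ii) It suffices to prove the equivalence along subsequences on which $c$ and $a$ exist.

- If $c=0$, the first condition in (8) fails, and (6) gives $\sqrt n(\widehat C_n^*-C)\to-\infty$.
- If $0<c<\infty$, the third condition holds. By (i) and (15), efficiency is equivalent to the first two.
- If $c=\infty$, the first two conditions hold. By (6) and (15), efficiency is equivalent to the third. ∎

## Appendix B: Auxiliary results

We keep the notation and the localization of Appendix A.

**Lemma B.1.** For $y\in[\sqrt h,1]$, $t\in I_i$ and $p\ge0$,
$$|b_t(y)|\le K\sqrt{V(y)}/y,\qquad\mathbb E_{i-1}[(Y_t-Y_{t_{i-1}})^2\wedge y^2]\le KhV(y),\qquad\mathbb E_{i-1}\zeta_i^2\le Kh,$$
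$$\mathbb E_{i-1}\big[(1+|\xi_i|/\sqrt h)^p\,\big(D_i+(\Delta_iM(u))^2\big)\big]\le K_p\,hv.\tag{17}$$

*Proof.* We have $\nu(g>y)\le V(y)/y^2$ and $V(y)/y^2\ge V(1)>0$. The first bound follows from the Cauchy–Schwarz inequality. Next,
$$(Y_t-Y_{t_{i-1}})^2\wedge y^2\le2(M_t(y)-M_{t_{i-1}}(y))^2+2h^2\sup_s b_s(y)^2+y^2\Delta_iN(y),$$
and each term has conditional mean at most $KhV(y)$. Since $N(1)=0$, the decomposition at $y=1$ bounds $\mathbb E_{i-1}\zeta_i^2$. The decomposition at $y=u$ gives (17) for $p=0$.

For general $p$, boundedness of $\sigma$ gives $(1+|\xi_i|/\sqrt h)^p\le K_p(\mathcal E^++\mathcal E^-)$, where
$$\mathcal E^\pm=\exp\Big(\pm\frac{\xi_i}{\sqrt h}-\frac1{2h}\int_{I_i}\sigma_t^2dt\Big).$$
These are terminal values of continuous density processes that equal one up to time $t_{i-1}$. Such a change of measure leaves the compensator of $\mu$ unchanged (Jacod and Shiryaev, 2003, Theorem III.3.17). The computation for $p=0$ is therefore valid under both new measures, which proves (17). ∎

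**Lemma B.2.** Let $\log n\ll k\le n$. Let $S_\ell$ be $\mathcal F_{t_\ell}$-measurable with $\mathbb E_{\ell-1}e^{|S_\ell|/L}\le K$, where $L=L_n$ is deterministic. Then, over integer intervals $I$ of length at most $2k$,
$$\max_I\Big|\frac1k\sum_{\ell\in I}(S_\ell-\mathbb E_{\ell-1}S_\ell)\Big|=O_P\big(L\sqrt{\log n/k}\big).$$

*Proof.* For small $|s|$, Taylor's formula gives $\mathbb E_{\ell-1}\exp(s(S_\ell-\mathbb E_{\ell-1}S_\ell)/L)\le e^{Ks^2}$. Take $s=\pm\sqrt{\log n/k}$. By Markov's inequality, the sum over a given $I$ exceeds $xL\sqrt{k\log n}$ in modulus with probability at most $2n^{2K-x}$. There are at most $n^2$ intervals, so it suffices to take $x$ large. ∎

**Lemma B.3.** $\sum_i\xi_i\chi_i=o_P(\sqrt h)$.

*Proof.* Continuous and purely discontinuous martingales are orthogonal, so the $\xi_i\Delta_iM(u)$ are martingale differences. By (17), their sum has variance at most $Khv=o(h)$.

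For a progressive process $f$, put $S(f)=\sum_i\xi_i\int_{I_i}f_tdt$ and $\|f\|^2=\mathbb E\int_0^1f_t^2dt$. The Cauchy–Schwarz inequality gives $\mathbb E|S(f)|\le K\sqrt h\,\|f\|$. Let $f^{(n)}$ be the orthogonal projection of $f$ onto the processes that are constant and $\mathcal F_{t_{i-1}}$-measurable on each $I_i$. The terms of $S(f^{(n)})$ are martingale differences, so
$$\mathbb E|S(f)|\le Kh\|f\|+K\sqrt h\,\|f-f^{(n)}\|.$$
Bounded continuous adapted processes are dense for this norm. Hence $S(f)=o_P(\sqrt h)$ for each fixed bounded $f$. By (9), $S(\gamma)=O_P(h)$.

Now write
$$b_t(u)=\Big(b_t-\int\delta'\,d\nu\Big)+\int_{g\le u}\delta'\,d\nu-\gamma_{t-}\int_{g>u}g_0\,d\nu.$$
The first process is fixed and bounded. The norm of the second tends to zero by dominated convergence. The third contributes $O_P(h\sqrt v/u)=o_P(\sqrt h)$ to $S(b(u))$. ∎

**Lemma B.4.** (i) Let $\phi\in C^3$ have compact support, with $\phi(0)=\phi'(0)=0$, and put $\phi_u(x)=u^2\phi(x/u)$. For each $t\le1$,
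$$\sum_{t_i\le t}\phi_u(\zeta_i)=\int_0^t\!\!\int_E\phi_u(\delta(s,z))\,\nu(dz)\,ds+o_P(v).$$

(ii) If $\mathbf B$ is of order $u$, then $Q(\mathbf B)=O_P(v)$. For stable-like jumps, $u^{\alpha-2}Q(\mathbf B)$ converges in probability to $\kappa C^{1-\alpha/2}\int_0^1|\gamma_t|^\alpha dt$ under the uniform profile, and to $\kappa\int_0^1|\gamma_t|^\alpha\sigma_t^{2-\alpha}dt$ under the local profile.

*Proof.* (i) For $s\in I_i$, put $y_s=Y_{s-}-Y_{t_{i-1}}$ and $p_s=1\wedge(|y_s|/u)$. Lemma B.1 gives $\mathbb Ep_s\le K\sqrt{v/\lambda}$. By Itô's formula, $\phi_u(\zeta_i)$ equals
$$\int_{I_i}\!\int_E[\phi_u(y_s+\delta)-\phi_u(y_s)]\,d\widetilde\mu+\int_{I_i}\phi_u'(y_s)b_s(u)\,ds+\int_{I_i}\!\int_E\Gamma(y_s)\,d\nu\,ds,$$
where $\Gamma(y)=\phi_u(y+\delta)-\phi_u(y)-\phi_u'(y)\delta\mathbf 1_{\{g\le u\}}$.

The first integrand is bounded by $Ku(g\wedge u)$. The first terms therefore sum to a martingale with variance at most $Ku^2v=o(v^2)$. Since $|\phi_u'(y_s)|\le Kup_s$, the second terms have total $L^1$ norm at most $Kv/\sqrt\lambda$.

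Finally, $|\Gamma|+u|\Gamma'|\le K(g\wedge u)^2$ and $\Gamma(0)=\phi_u(\delta)$. So $|\Gamma(y_s)-\phi_u(\delta)|\le Kp_s(g\wedge u)^2$, and replacing $\Gamma(y_s)$ by $\phi_u(\delta)$ costs $o(v)$ in $L^1$. An incomplete last interval contributes $O(hv)$.

(ii) The first claim follows from $Q(\mathbf B)\le O_P(1)\sum_i\zeta_i^2\wedge u^2$ and Lemma B.1.

For stable-like jumps, $U(\varepsilon)\le K\varepsilon^{2-\alpha}$ for all $\varepsilon>0$. Approximate $y^2\mathbf 1_{\{|y|\le x\}}$ from above and below by smooth functions, and apply (i) and dominated convergence. For fixed $s<t$ and $x\ge0$ this gives
$$u^{\alpha-2}\sum_{s<t_i\le t}\zeta_i^2\mathbf 1_{\{|\zeta_i|\le xu\}}\overset P\longrightarrow\kappa x^{2-\alpha}\int_s^t|\gamma_r|^\alpha dr.$$
The left side is monotone in $x$ and the limit is continuous. The convergence is thus locally uniform in $x$, and $x$ may be random. This settles the uniform profile.

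For the local profile, divide $[0,1]$ into $p$ equal cells and extend $\sigma$ by zero outside $[0,1]$. For large $n$, $s_i$ lies between the infimum and the supremum of $\sigma^2$ over the cell containing $t_i$ and its two neighbours. Apply the last display on each cell with these bounds, and let $p\to\infty$. The upper and lower limits agree because $\sigma$ is bounded and almost everywhere continuous. ∎

**Lemma B.5.** (i) If $\mathbf B$ is of order $u$, then $G(\mathbf B)=o_P(1)$. If also $\lambda\gg\log n$, then $G(\mathbf B)=0$ w.h.p.

(ii) Let $\lambda/\log n\to c<\infty$. Under the uniform profile, $G(\mathbf B)=n^{-\rho+o_P(1)}+o_P(\sqrt h)$. Under the local profile, with $1\ll k\ll n$ and $\log k/\log n\to a$, the same holds with $\rho^*$.

(iii) Assume (7) and $\lambda\asymp\log n$. Suppose that $B_i^2/u^2=q_i\sigma_{t_{i-1}}^2+o_P(1/\lambda)$ uniformly in $i$, with deterministic $q_i\in[1/2,1]$. Then
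$$G(\mathbf B)=(1+o_P(1))\,h\sum_i\sigma_{t_{i-1}}^2\Psi(\lambda q_i)+o_P(\sqrt h).$$

*Proof.* (i) We have $G(\mathbf B)\le\sum_i\xi_i^4/\min_iB_i^2=O_P(1/\lambda)$. The second claim follows from $\max_i\xi_i^2\le Kh\log n$.

For the other parts, put $w_i=\Delta_iW/\sqrt h$. We need two facts. First, for any deterministic $\beta>0$, possibly depending on $n$, w.h.p.
$$|\xi_i-\sigma_{t_{i-1}}\sqrt h\,w_i|\le2\beta\sqrt{h\log n}\quad\text{for all $i$ with }\sup_{t\in I_i}|\sigma_t-\sigma_{t_{i-1}}|\le\beta.\tag{18}$$
To see this, clip the integrand $\sigma_t-\sigma_{t_{i-1}}$ to $[-\beta,\beta]$. The exponential inequality bounds the probability of failure at each index by $2n^{-2}$.

Second, w.h.p., for all integer intervals $I$ and all $x\ge0$ simultaneously,
$$\tfrac12|I|\,\mathbb P(w^2>x)-5\log n\le\#\{i\in I:w_i^2>x\}\le2|I|\,\mathbb P(w^2>x)+5\log n.\tag{19}$$
Indeed, a binomial variable $S$ with mean $m$ satisfies $\mathbb Ee^S\le e^{2m}$ and $\mathbb Ee^{-S}\le e^{-m/2}$. With $4\log n$ in place of $5\log n$, each inequality therefore fails with probability at most $n^{-4}$. Take a union bound over all intervals and over the $n$ levels at which $\mathbb P(w^2>x)=j/n$. Monotonicity in $x$ covers the remaining levels. In particular, (19) applies to random intervals and levels.

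(ii) Suppose first that $c>0$, and fix a small $\beta>0$. There is a random finite partition $0=T_0<\dots<T_p=1$ such that $\sigma$ oscillates by at most $\beta$ on each cell $[T_{j-1},T_j)$. Ignore the at most $p$ intervals $I_i$ that contain a partition point. They contribute $O_P(h\log n)$ to $G(\mathbf B)$.

Put $z_i=cC/\sigma_{t_{i-1}}^2$ under the uniform profile and $z_i=cs_i/\sigma_{t_{i-1}}^2$ under the local one. By (18), w.h.p., for all remaining $i$,
$$w_i^2>(z_i+K\beta)\log n\ \Longrightarrow\ |\xi_i|>B_i\ \Longrightarrow\ w_i^2>(z_i-K\beta)\log n.\tag{20}$$
Moreover, w.h.p. every nonzero term of $G(\mathbf B)$ lies between $K^{-1}h\log n$ and $Kh\log n$. Recall that $\mathbb P(w^2>z\log n)=n^{-z/2+o(1)}$, locally uniformly in $z>0$.

Under the uniform profile, $z_i\ge2\rho$ for all $i$. Also $z_i\le2\rho+K\beta$ throughout a cell on which the supremum of $\sigma$ is $\bar\sigma$. Thus (19) and (20) give, w.h.p.,
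$$n^{-\rho-K\beta}-n^{-3/4}\le G(\mathbf B)\le n^{-\rho+K\beta}+n^{-3/4}.\tag{21}$$

Under the local profile, three statements hold for large $n$.

- If $t_i$ is farther than $hk$ from every $T_j$, then $|z_i-c|\le K\beta$. These indices form $p$ intervals of total length $n(1+o(1))$.
- The other indices lie in $p+1$ intervals of length $O(k)$. For them, at least $k/2$ intervals of the window lie in the same cell as $I_i$. Hence $z_i\ge c/2-K\beta$.
- If $i\le\beta k$, then $|\mathcal W_i|\le(1/2+\beta)k$. Hence $z_i\le c/2+K\beta$.

By (19) and (20), the number of nonzero terms is $n^{1-c/2}+kn^{-c/4}$, up to a factor $n^{\pm K\beta}$ and an additive $O_P(\log n)$. This gives (21) with $\rho^*$. Since $\beta$ is arbitrary, a diagonal argument proves (ii) for $c>0$.

If $c=0$, compare $\mathbf B$ with the larger vector $\mathbf B\sqrt{c'\log n/\lambda}$. The case just proved gives $G(\mathbf B)\ge n^{-c'}$ w.h.p. for every small $c'>0$. Together with (i), this shows that $G(\mathbf B)=n^{o_P(1)}$.

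(iii) By (7), we may apply (18) to all $i$ with $\beta$ an arbitrarily small multiple of $1/\log n$. Uniformly in $i$,
$$\frac{\xi_i}{\sigma_{t_{i-1}}\sqrt h}=w_i+o_P(\lambda^{-1/2}),\qquad\frac{B_i}{\sigma_{t_{i-1}}\sqrt h}=\sqrt{\lambda q_i}+o_P(\lambda^{-1/2}).$$
For fixed $x\in(0,1)$, it follows that w.h.p. $G(\mathbf B)$ lies between the two sums
$$(1\mp x)\,h\sum_i\sigma_{t_{i-1}}^2w_i^2\mathbf 1_{\{w_i^2>\lambda q_i\pm x\}}.$$
Replace each term by its conditional mean. The error is a martingale with variance at most $Kh\,\mathbb E[w^4\mathbf 1_{\{w^2>\lambda/3\}}]=o(h)$. Finally, $\Psi(\lambda q_i\pm x)/\Psi(\lambda q_i)\to e^{\mp x/2}$ uniformly in $i$. Letting $x\to0$ proves (iii). ∎

The last lemma shows that (2) covers the initial estimators of BFH. Below, $\|\cdot\|$ is the maximum norm.

**Lemma B.6.** Let $F:\mathbb R^d\to[0,\infty)$ satisfy, for some $p\in(0,2]$ and all $\|\mathbf x\|,\|\mathbf y\|\le1$,
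$$F(\mathbf x)\le K\|\mathbf x\|^2,\qquad|F(\mathbf x+\mathbf y)-F(\mathbf x)|\le K(\|\mathbf x\|\wedge\|\mathbf y\|)^p(\|\mathbf x\|^{2-p}+\|\mathbf y\|^{2-p}).$$
Let $\widehat C_{n,0}=\sum_\ell F(\Delta_\ell X,\dots,\Delta_{\ell+d-1}X)$. Let $\widehat c_{n,0}(i)$ be the corresponding sum over $\mathcal W_i$ divided by $hk$, where $k\gg\log n$. Suppose that the statistic in question, computed from $\int\sigma\,dW$ instead of $X$, equals $C+o_P(1)$, respectively $s_i+o_P(1)$ uniformly in $i$. Then (2) holds.

*Proof.* Let $\mathbf x_\ell=(\xi_\ell,\dots,\xi_{\ell+d-1})$ and $\mathbf y_\ell=(\zeta_\ell,\dots,\zeta_{\ell+d-1})$. W.h.p. $\|\mathbf x_\ell\|\le1$ for all $\ell$. Use the second bound on $F$ when $\|\mathbf y_\ell\|\le\|\mathbf x_\ell\|$, and otherwise the first bound with $F\ge0$. This gives
$$F(\mathbf x_\ell+\mathbf y_\ell)\ge F(\mathbf x_\ell)-K(\|\mathbf x_\ell\|\wedge\|\mathbf y_\ell\|)^p\|\mathbf x_\ell\|^{2-p}.$$
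For fixed $H\ge1$,
$$\|\mathbf x_\ell\|^2\wedge\|\mathbf y_\ell\|^2\le\sum_{j=\ell}^{\ell+d-1}\Big(\zeta_j^2\wedge H^2h+\xi_j^2\mathbf 1_{\{|\xi_j|>H\sqrt h\}}\Big).$$
By Lemmas B.1 and B.2, the window sums of the right side, divided by $hk$, are at most $KH^{-2}+o_P(1)$ uniformly. Those of $\|\mathbf x_\ell\|^2$ are uniformly $O_P(1)$. The indices affected by $J$ cost $O_P(\log n/k)$.

Apply Hölder's inequality and let $H\to\infty$. This yields $\widehat c_{n,0}(i)\ge s_i-o_P(1)$ uniformly in $i$. The same argument with a single window of length $n$ gives $\widehat C_{n,0}\ge C-o_P(1)$. ∎
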